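\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{Uniform delay-and-code schemes can need memory linear in the number of sinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a delay-and-code scheme, the nodes of a single-source acyclic multicast network only delay binary sequences and add them. The scheme is uniform if every intermediate node applies a single delay to each incoming edge. This amounts to lengthening the links and using a memory-free binary code. Prasad and Rajan showed that a network with $T$ sinks and maximum out-degree $\delta$ has a uniform scheme with memory $\delta(T-1)$, provided that each sink is served by node-disjoint paths. They left other networks open. We show that a uniform scheme need not exist, and that memory $T-1$ suffices whenever one does. Our main result is that this bound is optimal up to a constant factor. For every graph with $n$ vertices and chromatic number $\chi$, we construct a network with two coding nodes and $O(n)$ sinks whose best uniform scheme has memory exactly $\lfloor\chi/2\rfloor$. The same network is solvable without memory over the field with four elements. The proof shows how to force all $N^2$ entries of certain binary matrices by asking only $O(N)$ minors of a larger matrix to be nonzero. For networks with node-disjoint paths, and for non-uniform schemes, we prove the weaker worst-case bound $\Omega(T/\log^6T)$. In both constructions the multicast rate grows with $T$.
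\end{abstract}

\section{Introduction}
\label{sec1}

Network coding achieves the min-cut rate in a multicast network \cite{ACLY}, and a linear code over a field with more elements than there are sinks is enough \cite{KoM,Jag}. Barbero and Ytrehus \cite{BaY} proposed to replace arithmetic in such a field by delays and binary additions. They conjectured that finite delays always suffice, and they reported that random networks rarely need more than one unit of delay. Codes that use cyclic shifts or other permutations in place of delays have since been studied in, for example, \cite{Tang,NaJ}.

Prasad and Rajan \cite{PrR} proved the conjecture for acyclic networks. With $T$ sinks, their \emph{non-uniform delay-and-code} scheme uses $T-1$ memory elements per incoming edge \cite[Prop.~4]{PrR}. They also introduced the \emph{uniform} scheme, in which all outputs of an intermediate node see the same delayed version of each input. Uniform memory can be moved from the nodes into the links. A uniform scheme therefore shows that link delays alone can make a network solvable over $\F_2$ \cite[Cor.~5]{PrR}. For networks in which every sink is served by node-disjoint paths, they constructed uniform schemes with memory $\delta(T-1)$, where $\delta$ is the maximum out-degree \cite[Prop.~5]{PrR}. For other networks they noted that a uniform scheme might not exist, and they gave no bound.

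We ask how far these bounds can be lowered. The only earlier lower bound we know of is the one implicit in the colouring construction of Lehman and Lehman \cite{LeL}. If $n$ nodes combine the same two sequences, and each pair of nodes feeds a sink, then $\Omega(n)$ different delays are needed. This spends one sink on every pair, and so it gives only $\Omega(\sqrt T)$.

We obtain a linear bound by making each sink compare many pairs at once. Multicast coding is a case of simultaneous matrix completion \cite{HKM}, and such comparisons are easy to write down in the general completion problem, where constants and shared variables may be placed freely (see \cite{HKY}). A network offers no such freedom. The code designer chooses every coefficient, and any structure inside a node has to be enforced by further sinks. Most of our work goes into enforcing the necessary structure with linearly many sinks.

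\begin{table}[ht]
\centering
\caption{Worst-case memory for single-source acyclic multicast networks with $T$ sinks}
\label{tab1}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Scheme} & \textbf{Networks} & \textbf{Upper bound} & \textbf{Lower bound}\\
\hline
Uniform & all that admit such a scheme & $T-1$ (Proposition~\ref{upper}) & $\Omega(T)$ (Corollary~\ref{tight})\\
\hline
Uniform & with node-disjoint paths & $T-1$ (Proposition~\ref{upper}) & $\Omega(T/\log^6T)$ (Proposition~\ref{nonuniform})\\
\hline
Non-uniform & all solvable networks & $T-1$ \cite{PrR} & $\Omega(T/\log^6T)$ (Proposition~\ref{nonuniform})\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab1} collects the bounds. Our results are the following.
\begin{itemize}
\item If a network has a feasible uniform scheme, it has one with memory at most $T-1$ (Proposition~\ref{upper}). This removes the factor $\delta$ from the bound of \cite{PrR}. There is a solvable network with five sinks that has no feasible uniform scheme (Example~\ref{five}).
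\item For every graph with $n$ vertices and chromatic number $\chi$, there is a network with $O(n)$ sinks on which the least memory of a feasible uniform scheme is $\lfloor\chi/2\rfloor$ (Proposition~\ref{main}). This is the main result. It follows that the worst case, among networks that admit a uniform scheme, is $\Theta(T)$ (Corollary~\ref{tight}).
\item These networks do not need a large field: they have memory-free codes over $\F_4$. Lengthening their links brings the field down to $\F_2$. For complete graphs, this takes $\Omega(T)$ extra units of delay on some link and $\Omega(T^2)$ units in total (Corollary~\ref{links}).
\item Some networks with node-disjoint paths need memory $\Omega(T/\log^6T)$, even for non-uniform schemes (Proposition~\ref{nonuniform}).
\end{itemize}

Section~\ref{sec2} describes the model, and Section~\ref{sec3} treats existence and the upper bound. Section~\ref{sec4} presents two tools and then the lower bounds. Section~\ref{sec5} lists what remains open. The longer proofs are in the appendices.

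\section{Delay-and-code schemes for acyclic networks}
\label{sec2}

A network $\mathcal G$ is a finite acyclic directed multigraph with one source and $T\geq1$ sinks. All other nodes are \emph{intermediate}. The source receives $h$ binary information sequences on $h$ imaginary edges, and every sink demands all of them. We write $\Gamma_I(v)$ for the set of edges entering $v$, and $z$ for a delay of one unit.

In a \emph{delay-and-code scheme} \cite{PrR}, the sequence on an edge $e$ is
\begin{equation}
\label{scheme}
y_e(z)=z^{\epsilon}\sum_{p\in\Gamma_I(tail(e))}m_{e,p}\,z^{a_{e,p}}\,y_p(z),
\qquad m_{e,p}\in\F_2,\quad a_{e,p}\in\mathbb Z_{\geq0}.
\end{equation}
Here $\epsilon=0$ for the instantaneous network $\mathcal G_{inst}$, and $\epsilon=1$ for the unit-delay network $\mathcal G_{ud}$. Our results on these schemes hold for either value. The \emph{memory} of the scheme is the largest $a_{e,p}$. The scheme is \emph{uniform} if, at every intermediate node, $a_{e,p}=a_p$ does not depend on $e$. As in \cite{PrR}, uniformity is not required at the source. The scheme is \emph{feasible} if the global encoding vectors on the edges entering each sink have rank $h$ over $\F_2(z)$.

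We write $[N]=\{0,\dots,N-1\}$, and $M[X,Y]$ for the submatrix of $M$ with rows $X$ and columns $Y$. All implied constants are absolute.

The networks that we construct share one layout. The source has exactly $h$ outgoing edges, one to each of $h$ \emph{input relays}. The input relays feed the \emph{coding nodes}. Each edge leaving a coding node ends in an \emph{output relay} of its own. Let $X$ be a set of output relays and $Y$ a set of input relays, with $|X|=|Y|$. The sink $t(X,Y)$ has one edge from each relay in $X$ and one edge from each input relay \emph{outside} $Y$.

Let $Q$ be the transfer matrix from the edges entering the input relays (columns) to the edges entering the output relays (rows). In terms of the sequences entering the input relays, $t(X,Y)$ receives scalar multiples of the rows $X$ of $Q$ and of the unit rows outside $Y$. Hence it can decode only if
\begin{equation}
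\label{minor}
\det Q[X,Y]\neq0.
\end{equation}
Conversely, (\ref{minor}) is sufficient when the source sends a different information sequence to each input relay and all relays forward what they receive. Condition (\ref{minor}) does not involve the source. Our lower bounds therefore hold even if the source may use arbitrary coefficients in $\F_2(z)$.

\section{Existence of uniform schemes}
\label{sec3}

The usual degree argument for multicast codes \cite{KoM,HKM} can be applied to the delays while the binary coefficients are kept fixed.

\begin{proposition}
\label{upper}
If a network with $T$ sinks has a feasible uniform scheme, then it has one with memory at most $T-1$. This applies in particular if every sink is joined to the source by $h$ internally node-disjoint paths.
\end{proposition}
\textit{Proof:} See Appendix~\ref{appupper}.

The hypothesis can fail for a solvable network.

\begin{example}
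\label{five}
Take $h=2$, one coding node fed by both input relays, and two output relays. Add the five sinks $t(X,Y)$ with $|X|=|Y|\in\{1,2\}$. In a uniform scheme, $Q$ is a binary $2\times2$ matrix whose columns have been multiplied by powers of $z$. The first four sinks force all entries of this binary matrix to be one, and then the fifth sink cannot decode. So no uniform scheme is feasible, whatever its memory. The non-uniform local matrix $\left(\begin{smallmatrix}1&1\\1&z\end{smallmatrix}\right)$ serves all five sinks.
\end{example}

\section{Lower bounds on the memory}
\label{sec4}

Suppose that two coding nodes receive the same sequences $u_i$, and delay $u_i$ by $a_i$ and by $b_i$, respectively. A sink that receives
\[
z^{a_i}u_i+z^{a_j}u_j\qquad\text{and}\qquad z^{b_i}u_i+z^{b_j}u_j
\]
can recover $u_i$ and $u_j$ exactly when $a_i-b_i\neq a_j-b_j$. One sink can do this for a whole matching of pairs $\{i,j\}$, and $O(n)$ matchings cover all pairs of $n$ indices.

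Two things are needed to make this work. The binary matrix of each node must be able to present all these matchings while having only $O(n)$ rows and columns. The designer must also be forced, by $O(n)$ further sinks, to use that matrix. The next two subsections supply these ingredients.

\subsection{Shifters of linear size}

Let $k=\nu^2$. We identify $i=\nu i_1+i_2\in[k]$ with $(i_1,i_2)\in[\nu]^2$, and write $\oplus$ for coordinatewise addition modulo $\nu$. Call a binary matrix \emph{$e$-blocked} if its ones lie in rectangles that have at most $e$ entries each and share no row or column.

\begin{lemma}
\label{shifter}
For every square $k\geq1$ there is a binary matrix $H$, with rows and columns indexed by a set $V$ of size $O(k)$, that has the following properties. The set $V$ is partitioned into layers $V^0,\dots,V^4$, with $V^0=\{\inp_i:i\in[k]\}$ and $V^4=\{\out_i:i\in[k]\}$.
\begin{enumerate}
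\item[(A)] Each $H[V^j,V]$ is $O(k)$-blocked. A row in $V^0$ has its only one on the diagonal.
\item[(B)] For every $\tau\in[k]$ there is a set $V_\tau$, with $V^0\cup V^4\subseteq V_\tau\subseteq V$, such that $\det H[V_\tau,V_\tau]=1$ and the $(\out_i,\inp_j)$ entry of $H[V_\tau,V_\tau]^{-1}$ is one exactly when $j=i\oplus\tau$.
\end{enumerate}
\end{lemma}
\textit{Proof:} See Appendix~\ref{appshifter}.

We call $H$ a \emph{shifter of order $k$}. A graph that routes all cyclic shifts of $k$ inputs along disjoint paths needs $\Omega(k\log k)$ edges \cite{PiV}. We get a linear number of rows and columns by using cancellation, through the multiplication algorithm of Chudnovsky and Chudnovsky \cite{ChC,Bal}.

Rows $r_i$ and columns $c_j$ of a matrix $M$, outside $V$ and numbered by elements of $[k]$, are \emph{attached} to the shifter if three conditions hold: $M[V,V]=H$; the row $M[r_i,V]$ is the unit vector at $\out_i$; and the column $M[V,c_j]$ is the unit vector at $\inp_j$. For equally large sets $X,Y$ of attached rows and columns, a Schur complement gives
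\begin{equation}
\label{schur}
\det M[X\cup V_\tau,\;Y\cup V_\tau]
=\det\Big(M[r_i,c_j]+\mathbf 1_{\{j=i\oplus\tau\}}\Big)_{r_i\in X,\;c_j\in Y}.
\end{equation}

\subsection{Forcing a binary matrix through its minors}

A \emph{pattern} $P$ on $R\times C$ is an array with entries $0$, $1$ and $*$. A matrix \emph{agrees} with $P$ if it equals $P$ at every position of $R\times C$ where $P$ is not $*$. A \emph{test} is a pair $(X,Y)$ of equally large sets of rows and columns. A matrix $M$ \emph{passes} the test if $\det M[X,Y]\neq0$.

A \emph{certificate} for $P$ consists of finite sets $R'\supseteq R$ and $C'\supseteq C$, binary values at the positions of $R'\times C'$ outside $R\times C$, and a list of tests, such that
\begin{itemize}
\item every binary matrix on $R'\times C'$ that has these values and agrees with $P$ passes all the tests;
\item every binary matrix on $R'\times C'$ that passes all the tests agrees with $P$.
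\end{itemize}
The second condition assumes nothing about the auxiliary entries. Let $\cost(P)$ be the least number of tests in a certificate. Let $\Delta_N$ be the pattern on $[N]\times[N]$ with zeros strictly above the diagonal and $*$ elsewhere.

\begin{proposition}
\label{cert}
We have $\cost(\Delta_N)=O(N)$. Every $e$-blocked binary matrix with at most $N$ rows and at most $N$ columns has cost $O(N+e)$.
\end{proposition}
\textit{Proof:} See Appendix~\ref{appcert}.

The order $N$ cannot be lowered. When the other entries are fixed, each test is one affine equation over $\F_2$ in the entries of a given row, so $\cost(\Delta_N)\geq N-1$. That nonzero minors can determine a binary matrix is familiar from Lucas's work on weak maps of binary matroids \cite{Luc}. What we need here is the number of minors.

\subsection{A linear lower bound for uniform schemes}

\begin{proposition}
\label{main}
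For every simple graph with $n\geq1$ vertices and chromatic number $\chi$, there is a single-source acyclic multicast network with two coding nodes and $O(n)$ sinks for which the following hold.
\begin{enumerate}
\item[(A)] The least memory of a feasible uniform scheme is exactly $\lfloor\chi/2\rfloor$.
\item[(B)] There is a feasible linear code over $\F_4$ that uses no memory at the source or at intermediate nodes. There is also a feasible non-uniform scheme with memory one.
\end{enumerate}
\end{proposition}
\textit{Proof:} See Appendix~\ref{appmain}.

Take a complete graph whose order is a small constant multiple of $T$, and duplicate sinks until there are exactly $T$. Together with Proposition~\ref{upper}, this determines the order of the worst case.

\begin{corollary}
\label{tight}
There is a constant $\gamma>0$ such that the following holds for all sufficiently large $T$. Among networks with $T$ sinks that admit a feasible uniform scheme, the largest value of the least memory of such a scheme lies between $\gamma T$ and $T-1$.
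\end{corollary}

Now replace each edge $p$ by a path of $1+a_p$ unit-delay edges, as in \cite[Cor.~5]{PrR}, and use a binary linear code with memory-free intermediate nodes. Each new node either forwards its input or sends zero. At the original intermediate nodes, such a code therefore acts as a uniform scheme with delays $a_p$. Conversely, every uniform scheme can be realized in this way.

\begin{corollary}
\label{links}
For the complete graph on $n$ vertices, the network of Proposition~\ref{main} can be made solvable over $\F_2$, with memory-free intermediate nodes, by lengthening its edges. Every lengthening that achieves this satisfies
\[
\max_p a_p\geq\lfloor n/2\rfloor\qquad\text{and}\qquad\sum_p a_p\geq\lfloor n^2/4\rfloor .
\]
\end{corollary}
\textit{Proof:} See Appendix~\ref{appmain}.

\subsection{Node-disjoint paths and non-uniform schemes}

In the networks above, many paths to one sink pass through the same coding node. Under the hypotheses of \cite[Props.~4 and~5]{PrR}, a different and simpler construction loses only logarithmic factors.

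\begin{proposition}
\label{nonuniform}
For every integer $D\geq2$ there is a network with $O(D\log^6D)$ sinks, each joined to the source by $h$ internally node-disjoint paths, on which no delay-and-code scheme with memory at most $D$ is feasible, whether uniform or not.
\end{proposition}
\textit{Proof:} See Appendix~\ref{appnonuniform}.

Here the sinks ask that certain cycles of an edge-weighted graph have nonzero weight. Related multiplicative conditions appear in the multicast networks of \cite{SYLL}, and weightings with no zero cycle are studied in \cite{KLR}. Our count of zero cycles adapts Janzer's method of bounding degenerate closed walks by shorter closed walks \cite{Jan}.

\section{Concluding remarks}
\label{sec5}

When link delays can make a multicast network binary, $T-1$ extra units per link are enough. A constant fraction of this amount can be necessary, even for a network that is already solvable over $\F_4$. The constant that we obtain is small, and we do not know whether $T-1$ is the exact worst case. For non-uniform schemes, and for networks with node-disjoint paths, a polylogarithmic gap remains. Both constructions let $h$ grow with $T$, so they do not determine the memory needed at a fixed rate.

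\appendices

\section{Proof of Proposition~\ref{upper}}
\label{appupper}
\begin{IEEEproof}
Keep the binary coefficients $m_{e,p}$ of a feasible uniform scheme at the intermediate nodes. Replace each $z^{a_p}$ by an indeterminate $x_p$, and replace each coefficient at the source by an indeterminate of its own. Every sink $t$ has $h$ incoming edges whose determinant $f_t$ is a nonzero polynomial over $\F_2(z)$ in these indeterminates.

An indeterminate $x$ occurs at most once on any path, and every path containing it splits into a part before $x$ and a part after $x$. The transfer matrix to $t$ thus has the form $G_0+xG_1$, with $G_1$ of rank at most one. So $f_t$ has degree at most one in $x$, and $\prod_t f_t$ has degree at most $T$ in each indeterminate. This product is therefore nonzero at some point whose coordinates lie in the $(T+1)$-element set $\{0,1,z,\dots,z^{T-1}\}$. The value $x_p=0$ is realized by setting $m_{e,p}=0$ for all $e$. We obtain a feasible uniform scheme with memory at most $T-1$.

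If there are node-disjoint paths, start instead with all $m_{e,p}=1$. For a given sink, set $x_p=1$ on its $h$ paths and $x_p=0$ elsewhere, and let the source send one information sequence into each path. Each intermediate node then has at most one active input, so the sink receives the $h$ sequences separately. Hence $f_t$ is a nonzero polynomial, and the same argument applies.
\end{IEEEproof}

\section{Proof of Lemma~\ref{shifter}}
\label{appshifter}

We use the following theorem. The method is due to Chudnovsky and Chudnovsky \cite{ChC}, and the bound for all $d$ to Ballet \cite{Bal}; see \cite[Sec.~3.2]{Survey} for its history. \emph{For every $d\geq2$ there are $r=O(d)$ pairs of $\F_2$-linear forms $\phi_\rho,\psi_\rho:\F_{2^d}\to\F_2$ and elements $w_\rho\in\F_{2^d}$ such that}
\[
xy=\sum_{\rho=1}^{r}\phi_\rho(x)\,\psi_\rho(y)\,w_\rho\qquad\text{for all }x,y\in\F_{2^d}.
\]

\begin{IEEEproof}
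Take $d=2\nu$, and represent the field by the polynomials in $\xi$ of degree less than $2\nu$. For $u<\nu$ and $\deg y<\nu$, the field product $\xi^uy$ is the ordinary product. Reduction modulo $\xi^\nu-1$ is linear, and it turns this product into a cyclic shift of $y$.

Let $S$ be the $\nu\times\nu$ matrix with $S[i,j]=1$ exactly when $j\equiv i+1\pmod\nu$. We have shown that there are a binary $\nu\times r$ matrix $W$, a binary $r\times\nu$ matrix $\Psi$ and binary diagonal matrices $\Lambda_u$ such that
\[
S^u=W\Lambda_u\Psi\quad\text{for all }u\in[\nu],\qquad r=O(\nu).
\]

Take five layers of sizes $\nu^2,r\nu,\nu^2,\nu r,\nu^2$. Put $H=I+K$, where the blocks $K[V^j,V^{j-1}]$ for $j=1,2,3,4$ are
\[
\Psi\otimes I_\nu,\qquad W\otimes I_\nu,\qquad I_\nu\otimes\Psi,\qquad I_\nu\otimes W,
\]
and $K$ is zero elsewhere. After reordering, each of these four matrices is block diagonal with blocks of size $O(\nu)\times O(\nu)$. Enlarging each block by the columns indexed by its own rows covers the ones of $I$. This proves (A).

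For $\tau=(\tau_1,\tau_2)$, form $V_\tau$ by deleting from $V^1$ the indices at which the diagonal of $\Lambda_{\tau_1}\otimes I_\nu$ is zero, and from $V^3$ those at which the diagonal of $I_\nu\otimes\Lambda_{\tau_2}$ is zero. Put $K_\tau=K[V_\tau,V_\tau]$. The matrix $I+K_\tau$ is unitriangular, with inverse $I+K_\tau+\dots+K_\tau^4$. The $(V^4,V^0)$ block of this inverse is
\[
(I_\nu\otimes W\Lambda_{\tau_2}\Psi)(W\Lambda_{\tau_1}\Psi\otimes I_\nu)=S^{\tau_1}\otimes S^{\tau_2},
\]
which proves (B).
\end{IEEEproof}

\section{Proof of Proposition~\ref{cert}}
\label{appcert}

Write $F(N)=\cost(\Delta_N)$. A shifter allows one test to force a whole diagonal of entries (Lemma~\ref{tile}). Before it can be used, the shifter and the attachments to it must themselves be forced. We force the attachments with smaller shifters (Lemma~\ref{pipeline}), and the shifters by induction on $N$.

\subsection{Combining certificates}

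The cost of a pattern is unchanged by transposition and by renaming rows or columns. A \emph{part} of a pattern is obtained by restricting it to some rows and columns and then replacing some entries by $*$.

\begin{lemma}
\label{glue}
Let $P$ be the restriction of a pattern $\hat P$ to some rows and columns, and let $P_1,\dots,P_g$ be parts of $\hat P$. Suppose that a list of $q$ tests is passed by every binary matrix that agrees with $\hat P$. Suppose also that every binary matrix that passes these tests and agrees with all the $P_i$ agrees with $P$. Then $\cost(P)\leq q+\sum_i\cost(P_i)$.
\end{lemma}
\begin{IEEEproof}
Enlarge $\hat P$ by certificates for the $P_i$, using disjoint sets of auxiliary rows and columns. Outside the rectangle of $P$, put zero at every position that is still unspecified. Take the $q$ given tests together with the tests of these certificates.

A matrix that has the chosen values and agrees with $P$ also agrees with $\hat P$, and so it passes every test. Conversely, a matrix that passes every test agrees with each $P_i$, and hence with $P$.
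\end{IEEEproof}

In particular, restriction does not increase the cost, so $F$ is nondecreasing. Also, if some parts cover all specified entries of a pattern, its cost is at most the sum of their costs.

To \emph{merge} tests with disjoint rows and disjoint columns is to take the union of their rows and the union of their columns. If the resulting submatrix is block triangular, the merged test is passed exactly when all its constituents are passed.

\begin{lemma}
\label{block}
A pattern with $e$ specified entries has cost at most $4e$. An $e$-blocked matrix with at most $N$ rows and at most $N$ columns has cost at most $2F(4N)+4e$.
\end{lemma}
\begin{IEEEproof}
A one is forced by a $1\times1$ test. To force a zero, place it in a $2\times2$ submatrix whose other three entries are ones. Test these three entries and the determinant. This proves the first claim.

For the second claim, number the nonempty rectangles $1,\dots,g$, where $g\leq N$. Give each rectangle a new row and a new column, filled with ones inside the enlarged rectangle and with zeros outside it. Label the rows and columns of the $i$th enlarged rectangle by $i$. Label the remaining rows by $0$ and the remaining columns by $g+1$.

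List all rows and columns together by increasing label, with columns first among equal labels. The list has at most $4N$ members, and a row precedes a column exactly when its label is smaller. The zeros whose row label is smaller than their column label therefore form a restriction of $\Delta_{4N}$. Negating the labels shows the same for the zeros whose row label is larger. These two parts cost at most $2F(4N)$, and they cover everything outside the enlarged rectangles.

Inside each enlarged rectangle, at most $4e$ tests force the original entries, as in the first paragraph. For each $j\leq4e$, merge the $j$th tests of all rectangles that have a $j$th test. Given the two parts, the merged submatrices are block diagonal. Now apply Lemma~\ref{glue}.
\end{IEEEproof}

\subsection{Testing a tile with a shifter}

\begin{lemma}
\label{tile}
Consider a shifter of order $k$ on $V$, rows $X=\{r_i:i\in[k]\}$ and columns $Y=\{c_j:j\in I\}$, where $I\subseteq[k]$. Let $P$ be the zero pattern on $X\times Y$. If $I=[k]$, we also allow $P$ to be $\Delta_k$ or the identity. There is a list of at most $4k$ tests, with rows in $X\cup V$ and columns in $Y\cup V$, that has the following property. A binary matrix $M$ in which $X$ and $Y$ are attached to the shifter passes all the tests if and only if it agrees with $P$.
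\end{lemma}
\begin{IEEEproof}
Order $\mathbb Z^2$ lexicographically. This order is invariant under translation, and on $[\nu]^2$ it is the usual order of $[k]$. Say that the entry $(r_i,c_j)$ has \emph{offset} $j-i\in\mathbb Z^2$. At most $(2\nu-1)^2\leq4k$ offsets occur.

For each offset $d$, let $I_d=\{i\in[\nu]^2:i+d\in I\}$, with addition in $\mathbb Z^2$, and let $\tau=d\bmod\nu$. Test $d$ has rows $\{r_i:i\in I_d\}\cup V_\tau$ and columns $\{c_{i+d}:i\in I_d\}\cup V_\tau$. By (\ref{schur}), its minor is the determinant of
\[
G_d=\big(M[r_i,c_{i'+d}]+\mathbf 1_{\{i=i'\}}\big)_{i,i'\in I_d}.
\]
If all entries with offset greater than $d$ are zero, then $G_d$ is lower triangular. In that case test $d$ is passed exactly when all entries with offset $d$ are zero.

By downward induction on $d$, the tests with $d>0$ are all passed exactly when $M[X,Y]$ is zero above the diagonal. This settles $\Delta_k$. By symmetry, the tests with $d<0$ are all passed exactly when $M[X,Y]$ is zero below the diagonal. Given both conclusions, test $0$ is passed exactly when the diagonal is zero. For the identity, use the test $(X,Y)$ in place of test $0$.
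\end{IEEEproof}

\subsection{Attaching many rows}

Let $k=4^L$, let $N$ be a multiple of $k$, and let $V$ index a shifter of order $k$. Let $E(N,k)$ be the matrix on $[N]\times V$ whose row $x$ is the unit vector at $\out_{x\bmod k}$.

Lemma~\ref{tile} uses rows attached to a shifter of order $k/4$ to force their attachment to a shifter of order $k$, with $O(N)$ tests. Repeating this at every scale would take order $N\log k$ tests. We avoid the logarithm by staggering the rows, so that tests at different scales can be merged.

\begin{lemma}
\label{pipeline}
There is an absolute integer constant $\gamma_0$ such that
\[
\cost(E(N,k))\leq\gamma_0N+10\sum_{\ell=1}^{L}2^\ell F(\gamma_0k4^{-\ell}).
\]
\end{lemma}
\begin{IEEEproof}
\textit{Step 1: The schedule.} Put $k_\ell=k4^{-\ell}$ and $w_\ell=2^{-\ell}$. A \emph{job} of level $\ell$ is a pair $J=(\ell,b)$ with $0\leq\ell\leq L$ and $b\in[2^\ell]$. If $\ell<L$, its children are $(\ell+1,2b)$ and $(\ell+1,2b+1)$. The job has its own shifter of order $k_\ell$, indexed by a set $V(J)$. It also has a \emph{batch} of rows and a \emph{start time},
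\[
B(J)=\{x\in[N]:bNw_\ell\leq x<(b+1)Nw_\ell\},\qquad\sigma(J)=(b+6)w_\ell .
\]
Its \emph{window} is the dyadic interval $[\sigma(J),\sigma(J)+w_\ell)$. For a child $J'$ of $J$, we have
\begin{equation}
\label{lag}
\sigma(J)-\sigma(J')\in\{5w_{\ell+1},\,6w_{\ell+1}\}.
\end{equation}
Define two sets of columns, the second only for $\ell\geq1$:
\begin{align*}
U(J)&=\bigcup\big\{V(J^*):\ \mathrm{level}(J^*)\geq\ell+1,\ \ 0\leq\sigma(J^*)-\sigma(J)<5w_\ell\big\},\\
Y(J)&=\bigcup\big\{V(J^*):\ \mathrm{level}(J^*)\geq\ell-1,\ \ 5w_\ell\leq\sigma(J^*)-\sigma(J)<16w_\ell\big\}.
\end{align*}
The job $J$ will test its batch on the columns $Y(J)$. The jobs of higher level whose tests are merged with its own will use columns in $U(J)$.

The sets $V(J)$, $U(J)$ and $Y(J)$ are pairwise disjoint. For $i\geq-1$, at most $16\cdot2^i$ jobs of level $\ell+i$ start in a half-open interval of length $16w_\ell$. Each has a shifter of size $O(4^{-i}k_\ell)$. Summing over $i$ shows that the three sets have total size $O(k_\ell)$. We need three further facts.
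\begin{enumerate}
\item[(a)] \emph{If $J'$ is a child of $J$, then $V(J)\cup U(J)\subseteq Y(J')$.} The jobs contributing to $V(J)\cup U(J)$ have level at least $\ell$, and they start in $[\sigma(J),\sigma(J)+10w_{\ell+1})$. The claim follows from (\ref{lag}).
\item[(b)] \emph{No job contributing to $U(J)$ has a batch that meets $B(J)$. Among the jobs contributing to $Y(J)$, only the parent of $J$ has such a batch.} The batch of a job contributing to $U(J)$ begins at or after $N(\sigma(J)-6w_{\ell+1})=(b+3)Nw_\ell$. This proves the first claim. A job of level at least $\ell-1$ whose batch meets $B(J)$ is the parent of $J$, or $J$ itself, or a descendant of $J$. Descendants start before $J$ by (\ref{lag}), which proves the second claim.
\item[(c)] \emph{If $J'$ has level at least $\ell+2$ and its window meets that of $J$, then $V(J')\cup Y(J')\subseteq U(J)$.} Dyadic intervals that meet are nested, so $\sigma(J)\leq\sigma(J')<\sigma(J)+w_\ell$. A job contributing to $V(J')\cup Y(J')$ has level at least $\ell+1$. It starts at or after $\sigma(J)$, and before $\sigma(J)+w_\ell+16w_{\ell+2}=\sigma(J)+5w_\ell$.
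\end{enumerate}

\textit{Step 2: The matrix.} For each job $J$ of level $\ell\geq1$, split $Y(J)$ into $O(1)$ \emph{groups} of at most $k_\ell$ columns, and number the columns of each group from $0$. By (a), $Y(J)$ contains the $4k_\ell$ indices $\out_i$ of the parent's shifter. Let four of the groups be the consecutive quarters of these indices, in their natural order.

Let $M$ have columns $\bigcup_JV(J)$ and rows $[N]\cup\bigcup_JV(J)$. For each job $J$, of level $\ell$ say, set the following entries.
\begin{itemize}
\item The block $M[V(J),V(J)]$ is the shifter of $J$.
\item Each row $x\in B(J)$ has a one in the column $\out_{x\bmod k_\ell}$ of $V(J)$.
\item If $\ell\geq1$, column number $j$ of each group of $Y(J)$ has a one in the row $\inp_j$ of $V(J)$.
\end{itemize}
All other entries are zero. The restriction of $M$ to $[N]\times V(0,0)$ is $E(N,k)$. By (b) and the disjointness of $V(J),U(J),Y(J)$,
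\begin{equation}
\label{zero}
M[B(J)\cup V(J),\;U(J)]=0.
\end{equation}

We will apply Lemma~\ref{glue} with $\hat P=M$ and the following parts:
\begin{equation}
\label{parts}
M[V(J),\,V(J)\cup U(J)\cup Y(J)]\ \text{ for levels }\ell\geq1,
\qquad M[B(J),V(J)]\ \text{ for level }L.
\end{equation}
Split a part of the first kind into its five layers of rows. The columns outside $V(J)$ add $O(1)$ ones to each row $\inp_j$, in distinct columns, and add none to the other rows. By Lemma~\ref{shifter}(A), each layer is $O(k_\ell)$-blocked. By Lemma~\ref{block}, the part costs at most $10F(O(k_\ell))+O(k_\ell)$. The parts of the second kind have $O(N)$ entries in total, because $k_L=1$. Since $\sum_{\ell\geq1}2^\ell k_\ell\leq k\leq N$, the total cost of (\ref{parts}) has the form claimed in the lemma. It remains to give $O(N)$ further tests.

\textit{Step 3: The tests.} Let $J$ have level $\ell\geq1$. The number $Nw_\ell$ is a multiple of $k_\ell$, so $B(J)$ splits into \emph{runs} of $k_\ell$ consecutive rows, each starting at a multiple of $k_\ell$. In $M$, every run and every group is attached to the shifter of $J$. By (b) and the choice of the groups, the submatrix formed by a run and a group is zero or the identity. Take the tests of Lemma~\ref{tile} for all these submatrices. They have rows in $B(J)\cup V(J)$ and columns in $Y(J)\cup V(J)$. Their number is at most $\lambda Nw_\ell$, for an absolute integer constant $\lambda$.

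The window of $J$ contains exactly $\lambda Nw_\ell$ multiples of $1/(\lambda N)$. Assign distinct such multiples to the tests of $J$ as their \emph{times}. For each time, merge the tests of that time from even levels, and separately merge those from odd levels. All windows of levels $\ell\geq1$ lie in $[0,4)$, so there are at most $8\lambda N$ merged tests.

The windows of any one level are disjoint. Two jobs in the same merged test therefore differ in level by at least two. Call them $J$ and $J'$, with $J'$ of higher level. By (c), the columns used by $J'$ lie in $U(J)$, so they are disjoint from those used by $J$. By (b), their rows are disjoint as well. Moreover, the merged submatrix is block triangular in any matrix that satisfies (\ref{zero}) for all the participating jobs. In particular, $M$ passes all merged tests.

\textit{Step 4: The tests force the matrix.} Let $M'$ be a binary matrix that agrees with the parts (\ref{parts}) and passes the merged tests. Call $J$ \emph{ready} if $M'$ equals $M$ on $B(J)\times(V(J)\cup U(J))$. We show that every job is ready, by induction on the start time.

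A job of level $L$ is ready by (\ref{parts}), since $U(J)$ is empty. Let $J$ have level less than $L$, and assume that all jobs starting before $\sigma(J)$ are ready. Let $J'$ be a child of $J$. By (\ref{lag}), each test of $J'$ has a time before $\sigma(J)$. Every job that takes part in the corresponding merged test has started by that time, and so it is ready. Readiness and (\ref{parts}) give (\ref{zero}) in $M'$ for these jobs. The merged submatrix of $M'$ is therefore block triangular, and $M'$ passes the test of $J'$ on its own.

The job $J'$ is itself ready. Together with (\ref{parts}), this shows that its runs and groups are attached to its shifter in $M'$. Lemma~\ref{tile} now gives $M'=M$ on $B(J')\times Y(J')$. This holds for both children, whose batches cover $B(J)$. By (a), $J$ is ready.

In particular, the job $(0,0)$ is ready, so $M'$ agrees with $E(N,k)$. Lemma~\ref{glue} completes the proof.
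\end{IEEEproof}

\subsection{The recurrence}

\begin{IEEEproof}[Proof of Proposition~\ref{cert}]
Let $N'$ be a multiple of $k=4^L$, and let $H$ be a shifter of order $k$. Consider the pattern
\[
\hat P=\begin{pmatrix}\Delta_{N'}&E(N',k)\\E'&H\end{pmatrix},
\]
where column $y$ of $E'$ is the unit vector at $\inp_{y\bmod k}$. Up to renaming, $E'$ is the transpose of $E(N',k)$.

Cut $\Delta_{N'}$ into $k\times k$ tiles. The tiles on the diagonal are copies of $\Delta_k$, and the tiles above it are zero. Given the parts $E(N',k)$, $E'$ and $H$, Lemma~\ref{tile} forces all these tiles with at most $4k(N'/k)^2$ tests. By Lemmas~\ref{shifter} and~\ref{block}, $\cost(H)\leq10F(O(k))+O(k)$. Lemmas~\ref{glue} and~\ref{pipeline} now give an absolute integer constant $\gamma_1$ such that
\begin{equation}
\label{rec}
F(N')\leq\gamma_1\frac{N'^2}{k}+20\sum_{\ell=0}^{L}2^\ell F(\gamma_1k4^{-\ell}).
\end{equation}

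Put $\kappa=80\gamma_1$ and $\gamma_2=32\gamma_1\kappa$. We prove $F(N)\leq\gamma_2N$ by induction on $N$. For $N<\kappa$, Lemma~\ref{block} gives $F(N)\leq2N^2\leq\gamma_2N$. For $N\geq\kappa$, choose $k=4^L$ with $N/(4\kappa)<k\leq N/\kappa$, and put $N'=4\kappa k>N$. Every argument of $F$ on the right of (\ref{rec}) is at most $N/80$. Hence
\[
F(N)\leq F(N')\leq16\gamma_1\kappa^2k+40\gamma_1\gamma_2k
\leq\Big(16\gamma_1\kappa+\frac{\gamma_2}{2}\Big)N=\gamma_2N.
\]
The statement about $e$-blocked matrices follows from Lemma~\ref{block}.
\end{IEEEproof}

\section{Proofs of Proposition~\ref{main} and Corollary~\ref{links}}
\label{appmain}

\begin{IEEEproof}[Proof of Proposition~\ref{main}]
Add isolated vertices so that the graph has vertex set $[k]$, where $k\leq4n$ is a square. This does not change $\chi$.

\textit{Step 1: The local matrix.} Take a shifter $H$ of order $k$ on $V$. Attach rows $R=\{r_i:i\in[k]\}$ and columns $C=\{c_j:j\in[k]\}$ to it, and put the identity on $R\times C$. Call the resulting matrix $M_0$. Its blocks on $R\times C$, $R\times V$ and $V\times C$ are $1$-blocked, and $H$ consists of five $O(k)$-blocked layers. By Proposition~\ref{cert}, each of the four blocks has a certificate with $O(k)$ tests.

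Combine these four certificates, using disjoint auxiliary rows and columns and putting zeros in the remaining positions. We obtain a binary matrix $M$ that contains $M_0$, and a list $\mathcal L$ of $O(k)$ tests. The matrix $M$ passes $\mathcal L$, and every binary matrix that passes $\mathcal L$ agrees with $M_0$.

For a nonzero element $\theta$ of an extension field of $\F_2$, define $M(\theta)$ by multiplying by $\theta$ all entries in the enlarged rectangle of the certificate for $R\times C$. This rectangle shares no position with the rectangles of the other three certificates. Each minor in $\mathcal L$ is thus unchanged or multiplied by a power of $\theta$. So $M(\theta)$ also passes $\mathcal L$.

\textit{Step 2: The network.} There are two coding nodes, $v_1$ and $v_2$. Each has one incoming edge for every column of $M$, and one output relay for every row of $M$. For a column $c_j\in C$, the two incoming edges come from one shared input relay. For every other column, they come from two separate input relays. The rate $h$ is the number of input relays. There are two kinds of sinks.
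\begin{itemize}
\item \emph{Checking sinks.} For each test $(X,Y)\in\mathcal L$ and each of $v_1,v_2$, add the sink $t(X,Y)$ on the relays of that node.
\item \emph{Comparing sinks.} For $\tau\neq0$, the permutation $i\mapsto i\oplus\tau$ has no fixed point, so its cycles can be properly coloured with three colours. Hence the set of $i$ for which $\{i,i\oplus\tau\}$ is an edge of the graph splits into at most three nonempty sets $I$ with $I\cap(I\oplus\tau)=\emptyset$. For each such pair $(\tau,I)$, add a sink $t(X,Y)$. The set $X$ consists of the output relays for $\{r_i:i\in I\}\cup V_\tau$ at both nodes. The set $Y$ consists of the input relays for $V_\tau$ at both nodes, together with the shared relays for the $c_j$ with $j\in I\cup(I\oplus\tau)$. Both sets have size $2|I|+2|V_\tau|$.
\end{itemize}
There are at most $2|\mathcal L|+3k=O(n)$ sinks.

\textit{Step 3: The minor of a comparing sink.} Suppose that the rows of $Q$ at $v_1$ are given by $M(\theta)\operatorname{diag}(\alpha_c)$ and those at $v_2$ by $M\operatorname{diag}(\beta_c)$, with all $\alpha_c,\beta_c$ nonzero. Write $\alpha_j,\beta_j$ for the scalars at the column $c_j$.

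In the minor of the sink $(\tau,I)$, eliminate the two copies of $V_\tau$ as in (\ref{schur}). The row $r_i$ of $v_1$ is left with the entries $\theta\alpha_i$ and $\alpha_{i\oplus\tau}$ in the columns $c_i$ and $c_{i\oplus\tau}$, and with zeros elsewhere. The row $r_i$ of $v_2$ is left with $\beta_i$ and $\beta_{i\oplus\tau}$ in the same columns. The pairs $\{i,i\oplus\tau\}$ with $i\in I$ are disjoint. The minor therefore equals
\begin{equation}
\label{compare}
\prod_{c\in V_\tau}\alpha_c\beta_c\ \cdot\ \prod_{i\in I}\big(\theta\,\alpha_i\beta_{i\oplus\tau}+\alpha_{i\oplus\tau}\beta_i\big).
\end{equation}
This calculation uses only the rows and columns of $M_0$.

\textit{Step 4: Proof of (A).} Take a feasible uniform scheme. The delay at an input relay is the same on all its outgoing edges. The rows of $Q$ at $v_1$ and $v_2$ are thus given by $M_1\operatorname{diag}(\alpha_c)$ and $M_2\operatorname{diag}(\beta_c)$, where $M_1,M_2$ are binary and all $\alpha_c,\beta_c$ are powers of $z$. If a relay sends zero to a coding node, the corresponding column of that node's binary matrix is taken to be zero. Moreover,
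\[
\alpha_j/\beta_j=z^{a_j-b_j},
\]
where $a_j$ and $b_j$ are the delays that $v_1$ and $v_2$ apply to the edges from the shared relay $c_j$.

By (\ref{minor}), the checking sinks force $M_1$ and $M_2$ to pass $\mathcal L$. Both therefore agree with $M_0$, and (\ref{compare}) applies with $\theta=1$. Every edge of the graph occurs in some comparing sink. Consequently,
\begin{equation}
\label{colour}
a_i-b_i\neq a_j-b_j\qquad\text{for every edge }\{i,j\}.
\end{equation}
If the memory is $D$, this is a proper colouring with colours in $\{-D,\dots,D\}$. Hence $2D+1\geq\chi$, that is, $D\geq\lfloor\chi/2\rfloor$.

Conversely, take a proper colouring $f$ by integers of absolute value at most $\lfloor\chi/2\rfloor$. Let the source and the relays forward, and let both coding nodes use $M$. Put $a_j=\max(f(j),0)$ and $b_j=\max(-f(j),0)$, and use no other memory. The checking sinks decode because $M$ passes $\mathcal L$. The comparing sinks decode by (\ref{compare}).

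\textit{Step 5: Proof of (B).} Let the source and the relays forward, let $v_1$ use $M(\theta)$, and let $v_2$ use $M$. Then all $\alpha_c$ and $\beta_c$ are equal. The checking sinks decode if $\theta\neq0$, and by (\ref{compare}) the comparing sinks decode if $\theta\neq1$. Choosing $\theta\in\F_4\setminus\F_2$ gives a memory-free code over $\F_4$. Choosing $\theta=z$ gives local coefficients in $\{0,1,z\}$, which is a non-uniform scheme with memory one.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{links}]
The scheme constructed in Step 4 gives a suitable lengthening. For any suitable lengthening, (\ref{colour}) shows that the $n$ integers $a_j-b_j$ at the vertices of the complete graph are distinct. Among $n$ distinct integers, the largest absolute value is at least $\lfloor n/2\rfloor$, and the absolute values sum to at least $\lfloor n^2/4\rfloor$. Both bounds now follow from $|a_j-b_j|\leq\max(a_j,b_j)$.
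\end{IEEEproof}

\section{Proof of Proposition~\ref{nonuniform}}
\label{appnonuniform}

\begin{IEEEproof}
Put $n=8r^2+1$ and $q=4rD+1$, where $r\geq2$ is the least integer with $2^r\geq nq$. Then $r=O(\log D)$. A \emph{weighting} assigns integers $w(u,v)=-w(v,u)\in[-2D,2D]$ to the ordered pairs of distinct vertices of $K_n$. The weight of a closed walk is the sum of $w$ along it. For a walk of length $2r$, the weight is zero exactly when it is divisible by $q$.

\textit{Step 1: Every weighting has many zero cycles.} For $j\in[q]$, let $A_j$ be the Hermitian matrix with zero diagonal and off-diagonal entries
\[
A_j[u,v]=\frac{e^{2\pi\mathrm i\,jw(u,v)/q}}{n-1}.
\]
Put $\mu_\ell=q^{-1}\sum_j\operatorname{tr}A_j^\ell$. The number of zero-weight closed walks $(v_0,\dots,v_{2r-1})$ is $(n-1)^{2r}\mu_{2r}$. Since $A_0$ has the eigenvalue $1$, we have $q\mu_{2r}\geq1$. H\"older's inequality, applied to all $nq$ eigenvalues, gives
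\[
q\mu_{2r-2}\leq(nq)^{1/r}(q\mu_{2r})^{1-1/r}\leq2q\mu_{2r}.
\]

Fix two positions whose indices differ by $\ell$. They can hold the same vertex only if $2\leq\ell\leq2r-2$. The number of zero-weight closed walks in which they do so is $(n-1)^{2r}$ times
\begin{equation}
\label{degenerate}
\frac1q\sum_j\sum_vA_j^{\ell}[v,v]\,A_j^{2r-\ell}[v,v].
\end{equation}
For fixed $j$ and $v$, the spectral theorem gives a real random variable $Z$ with $A_j^i[v,v]=\mathbb EZ^i$ for all $i$. Absolute moments are log-convex, so
\[
\big|\mathbb EZ^{\ell}\,\mathbb EZ^{2r-\ell}\big|\leq\mathbb EZ^2\,\mathbb EZ^{2r-2}=\frac{\mathbb EZ^{2r-2}}{n-1}.
\]
Thus (\ref{degenerate}) is at most $\mu_{2r-2}/(n-1)\leq\mu_{2r}/(4r^2)$. There are fewer than $2r^2$ pairs of positions. So at least half of the zero-weight closed walks, and hence at least $(n-1)^{2r}/(2q)$ of them, have distinct vertices. There are at most $(n-1)^{2r}$ sequences of $2r$ distinct vertices. A uniformly random cycle of length $2r$ therefore has weight zero with probability at least $1/(2q)$.

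\textit{Step 2: A short list of cycles.} Choose $\lceil2qn^2\ln(4D+1)\rceil=O(D\log^6D)$ such cycles independently. For a fixed weighting, the probability that none has weight zero is at most $(4D+1)^{-n^2}$. There are fewer than $(4D+1)^{n^2}$ weightings. So we can fix a list that contains a zero-weight cycle for every weighting.

\textit{Step 3: The network.} Take $h=n$, with one input relay for each vertex of $K_n$. For each edge $uv$, take a coding node fed by the relays $u$ and $v$, with a single output relay $uv$. Add the sinks $t(\{uv\},\{u\})$ and $t(\{uv\},\{v\})$. For each cycle in the list, add the sink $t(X,Y)$, where $X$ is its edge set and $Y$ its vertex set. There are $O(D\log^6D)$ sinks. For every sink, the vertices in $Y$ can be matched to distinct incident edges in $X$. This matching and the direct edges from the other input relays give $h$ internally node-disjoint paths.

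Suppose that a scheme with memory at most $D$ is feasible. The only path from the relay $u$ to the relay $uv$ meets memory at $u$ and at the coding node. The sinks of the first kind force its transfer coefficient to be nonzero. Hence $Q[uv,u]=z^{2\epsilon+g(u,v)}$, with $0\leq g(u,v)\leq2D$. Then $w(u,v)=g(u,v)-g(v,u)$ is a weighting. The minor of a cycle $(v_0,\dots,v_{2r-1})$, with indices taken modulo $2r$, is a power of $z$ times
\[
z^{\sum_ig(v_i,v_{i+1})}+z^{\sum_ig(v_{i+1},v_i)}.
\]
It vanishes for a zero-weight cycle in the list, which contradicts (\ref{minor}).
\end{IEEEproof}

\end{document}
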